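# Multi-Index Linear Programs Solvable in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which multi-index linear programs of the transportation type can be solved as fast as network flow problems. A set of constraint types is called weakly nested if any three pairwise incomparable members have equal pairwise unions. For a fixed number of indices with arbitrary ranges, feasible weakly nested problems with polynomially bounded data are solved to any inverse-polynomial accuracy by a randomized algorithm in almost linear arithmetic time. This covers all axial problems, which fail the 2-nesting condition for reducibility to flows. Conversely, such an algorithm for any other class would solve general sparse linear programs in almost quadratic time. For three indices the exponent in this consequence drops to 3/2.

## 1. INTRODUCTION

A multi-index transportation problem is a linear program (LP) whose variables form a table and whose constraints bound partial sums of that table. Such problems describe resource allocation in hierarchical systems [1] and include multi-marginal optimal transport [6]. Since the tables are large, one wants to know which systems of constraints admit algorithms faster than general LP methods.

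Afraimovich and Prilutskii [1] reduced the problems with a 2-nested set of constraints to mincost flow problems of linear size. Afraimovich proved that 2-nesting is necessary for his reduction scheme, first for three indices assuming P ≠ NP [2], and later for any number of indices [3]. Mincost flows can now be found in almost linear time [4], and a recent preprint gives nearly linear time [5]. This settles the 2-nested problems, but says nothing about the time needed for the others.

The simplest remaining case is the axial problem with $s\ge3$ indices of range $v$. The bounds that are nearly linear in the table size $v^s$ grow polynomially with the inverse accuracy [6, 7]. At high accuracy, the interior point method of [8] takes $v^{s+1/2}$ operations up to logarithmic factors. Faster methods exist for structured costs [9]. In the other direction, planar three-index polytopes represent all rational polytopes [10], and two-commodity flows are as hard as general LPs [11, 12].

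This paper gives a condition, weak nesting, that plays the role of 2-nesting when reducibility is replaced by running time. It is sufficient for high-accuracy solution in almost linear time, for any fixed number of indices and all index ranges (Theorem 2). It is also necessary, unless all sparse LPs with polynomially bounded data can be solved to such accuracy in almost quadratic time (Theorem 3). We know of no algorithm of the latter kind; the general bounds are tied to matrix multiplication [13]. This hypothesis is, however, less established than P ≠ NP.

We use the dual potential method and the dynamic cut structures of van den Brand et al. [14], the cutting plane method of [15], and the recovery of primal solutions from cuts as in [16]. Line searches towards the center of a localization set appear in [17], and successive piecewise linear approximation in [18]. The new ingredients are a recursive procedure that changes Lagrange multipliers without solving the flow problem again, and a decomposition of weakly nested sets that fits its cost.

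## 2. MULTI-INDEX TRANSPORTATION PROBLEMS

We follow the notation of [2]. Let $N(s)=\{1,\dots,s\}$, and let index $l$ range over a set $J_l$ of size $n_l\ge2$. For $g\subseteq N(s)$ put $E_g=\prod_{l\in g}J_l$ and $\nu(g)=|E_g|$. A table $x$ has $n=\nu(N(s))$ cells. Its *margin* $x_g(F)$, $F\in E_g$, is the sum of the cells that agree with $F$ on $g$.

A nonempty set $M\subseteq2^{N(s)}$ lists the sets of summation indices. Write $\overline M=\{N(s)\setminus f: f\in M\}$. The class $W(M)$ consists of the problems

$$\min\{c\cdot x:\ x\ge0,\ \ a_{g,F}\le x_g(F)\le b_{g,F}\ \ (g\in\overline M,\ F\in E_g)\}\tag{1}$$

with integer data. Throughout, $s$ and $M$ are fixed, and the ranges $n_l$ are part of the input.

## 3. THE SOLVABILITY CONCEPT

An *$\varepsilon$-solution* of a feasible LP violates each constraint by at most $\varepsilon$ and has objective value at most $\varepsilon$ worse than the optimum. In (1) we also require $x\ge0$ exactly. Time means the number of arithmetic operations on real numbers.

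**Definition 1.** The class $W(M)$ is *solvable in almost linear time* if, for all constants $C,\delta>0$, a randomized algorithm finds with high probability, in time $O(n^{1+\delta})$, an $n^{-C}$-solution of every feasible problem in $W(M)$ with data of absolute value at most $n^C$.

The auxiliary problem is a flow problem with $p$ groups of side equations:

$$\max\{c\cdot x:\ Ax=d,\ \ B_ix=b_i\ (i=1,\dots,p),\ \ x^-\le x\le x^+\}.\tag{2}$$

Here $A$ is the incidence matrix of a network with $m$ arcs, and $B_i$ has $k_i\ge1$ rows and $\zeta_i$ nonzero entries. Put

$$e_0=1,\qquad e_i=k_i(\zeta_i+k_i^2+e_{i-1}).\tag{3}$$

**Theorem 1.** *Fix $p$ and $C$. Let problem (2) be feasible, with data and dimensions at most $m^C$ in absolute value. Then an $m^{-C}$-solution can be found with high probability in time $(m+e_p)m^{o(1)}$.*

Ordinary Lagrangian relaxation pays for a complete flow computation at each cutting plane. In Theorem 1, the work on arcs outside the side equations is charged to the decrease of one potential function.

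## 4. SOLVABILITY CONDITIONS FOR MULTI-INDEX PROBLEMS

Call three sets a *triple* if they are pairwise incomparable under inclusion. By Dilworth's theorem, $M$ is 2-nested, that is, a union of two chains, exactly when it has no triple.

**Definition 2.** The set $M$ is *weakly nested* if every triple in $M$ satisfies
$$f_1\cup f_2=f_1\cup f_3=f_2\cup f_3 .$$
Equivalently, no index belongs to exactly two members of a triple in $\overline M$.

Recall the network of [1]. A chain of subsets from $\varnothing$ to $N(s)$ defines a tree whose arcs carry the corresponding margins and whose leaves are the cells. Given two chains, reverse the second tree, identify the leaves, and join the roots by a return arc. Tables then correspond to circulations in a network with $O(n)$ arcs.

If $g$ is contained in a member $Z$ of either chain, its margins are expressed by $\nu(g)$ side equations with $O(\nu(Z))$ nonzero entries. We then say that $Z$ *carries* $g$.

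**Lemma 1.** *Suppose that every triple of a family $\mathcal G\subseteq2^{N(s)}$ consists of pairwise disjoint sets. For any index ranges there are two chains with the following property. The members of $\mathcal G$ outside the chains are carried by members of the chains, and their side equations form $p\le2$ groups with $e_p=O(n)$.*

**Theorem 2.** *If $M$ is weakly nested, then $W(M)$ is solvable in almost linear time.*

A *sparse LP of size $Z$* is a feasible problem $\min\{c\cdot\xi: H\xi=b,\ \xi^-\le\xi\le\xi^+\}$ with at most $Z$ rows, columns and nonzero entries, and with integer data bounded by a fixed power of $Z$.

**Theorem 3.** *Suppose that $M$ is not weakly nested and $W(M)$ is solvable in almost linear time. Then, for all $C,\delta>0$, a $Z^{-C}$-solution of any sparse LP of size $Z$ can be found in randomized time $O(Z^{2+\delta})$. If $s=3$, the time is $O(Z^{3/2+\delta})$.*

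For $s=3$, the only triple that violates Definition 2 is $\{1\},\{2\},\{3\}$. This gives the following statement.

**Corollary.** *If sparse LPs cannot be solved within the first bound of Theorem 3, then $W(M)$ is solvable in almost linear time if and only if $M$ is weakly nested. For $s=3$ it suffices to exclude the second bound, and the condition reads $\{\{1\},\{2\},\{3\}\}\not\subseteq M$.*

## 5. EXAMPLES

**Example 1.** The axial problem has $\overline M=\{\{1\},\dots,\{s\}\}$. It is not 2-nested for $s\ge3$, but it is weakly nested. Thus $s$-marginal optimal transport on $v$ points, with arbitrary polynomially bounded costs, is solved to inverse-polynomial accuracy in time $O(v^{s+\delta})$. Bounds on the cells may be added.

**Example 2.** For $s=3$, seven of the eight constraint types can be imposed together. It is enough to omit one of the three families of line sums.

**Example 3.** Let $\overline M$ consist of the five singletons and the sets $\{1,2,3\}$, $\{1,2,3,4\}$, $\{1,2,3,5\}$. Let $n_1=n_2=n_3=v$ and $n_4=n_5=w\le v$. Take the chains
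$$\{1\}\subset\{1,2,3\}\subset\{1,2,3,4\},\qquad \{2\}\subset\{2,3,5\}\subset\{1,2,3,5\}.$$
The first group consists of $\{3\}$ and $\{5\}$, carried by $\{2,3,5\}$. The second consists of $\{4\}$, carried by $\{1,2,3,4\}$. Then $e_2=O(v^3w^2)=O(n)$. Merging the groups would give a bound of order $v^4w$.

**Example 4.** Theorem 2 applies to $\overline M=\{\{1,2\},\{1,3\},\{1,4\}\}$, while Theorem 3 applies to $\overline M=\{\{1,2\},\{1,3\},\{4\}\}$.

## 6. CONCLUSION

Many multi-index LPs that fail the 2-nesting condition can still be solved to high accuracy in almost linear time. Under the stated hypothesis on sparse LPs, they are recognized by inspecting triples of constraint types. The results concern the continuous problems; the integer axial problem is NP-hard. Exact rational solution within the same time, and an implementation with moderate constants, remain open.

## APPENDIX

### Proof of Theorem 1

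**Step 1. Known tools.** Below, $\Lambda=m^{o(1)}$ is sufficiently large, with $\Lambda\ge\log^3m$. All edge weights lie in a polynomial range. The first two structures are deterministic and take amortized time $\Lambda$ per operation. They support insertion and deletion of edges and insertion of nodes, and we rebuild them periodically if necessary.

**(T1)** *Minimum-ratio cuts* [14, Definition 5.2 and Theorem 5.4]. The structure holds edge weights $\bar\omega$, node potentials that can be read, and a zero-sum node vector $G$ that can be changed at two nodes. It supplies numbers $\varphi\le0$ and $U$ for an implicit node set $X$. They satisfy $G(X)=\varphi$, the cut of $X$ has weight at most $U$, and
$$\frac{\varphi}{U}\le\frac1\Lambda\min_\Delta\frac{G\cdot\Delta}{\sum_a\bar\omega_a|(A^T\Delta)_a|}.$$
A *toggle* adds a prescribed number in $(0,1/U]$ to the potentials on $X$. It reports every edge whose weighted potential difference has changed by a preset threshold $\epsilon$ since its insertion or last report. Altogether $t$ toggles cause at most $\Lambda t/\epsilon$ reports.

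**(T2)** *Tree cut sparsifiers* [14, Section 4]. One can explicitly maintain a forest $T$ with edge weights $w_e$ and paths of at most $\Lambda$ edges. It contains the nodes of the graph, and its minimum cut between any two sets of these nodes is between $1$ and $\Lambda$ times that of the graph. We use two consequences.

- Each $w_e$ is at least the total weight of the graph edges whose paths in $T$ use $e$.
- A flow on $T$ that is bounded by $w$ and conserved at the extra nodes can be replaced by a flow in the graph bounded by $\Lambda$ times the weights. This follows from the max-flow min-cut theorem.

Paths and subtree sums in $T$ are available through dynamic trees [19].

**(T3)** *Cutting planes* [15, Theorem 1.1]. Suppose that each query $\mu$ in a cube of polynomial radius in $\mathbb R^k$ is answered by a half-space with $\mu$ on its boundary. After $O(k\log^2m)$ queries and $k^3m^{o(1)}$ further operations, with high probability the half-spaces contain no common ball of a prescribed inverse-polynomial radius inside the cube. The count includes repetitions that amplify the probability.

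**(T4)** Mincost flows with polynomially bounded integer data are computable in almost linear time [4].

**Step 2. The potential and its certificates.** Shift the variables so that the bounds read $|x_a|\le h_a$. Give every side equation a private loop of zero capacity, and connect the network by arcs of zero capacity. Then increase every $h_a$ by a sufficiently small inverse polynomial. It suffices to solve the resulting problem. It is *regular*: some feasible flow $x^{\rm int}$ stays $m^{-O(1)}$ away from all bounds.

Each arc has a parameter $\beta_a\in(0,1]$, equal to $1$ on the original arcs. Dropping the subscript, define
$$\psi(r)=h|r|-\beta\ln(1+h|r|/\beta),\qquad \omega(r)=h-|\psi'(r)|=\frac{\beta}{\beta/h+|r|}.$$
Then $\psi''=|\omega'|=\omega^2/\beta$ and $\psi(2r)\le4\psi(r)$. Also $\psi(r)\ge h|r|/4$ when $h|r|\ge\beta$.

For a dual point $z=(y,\lambda)$ put $r=c+A^Ty+B^T\lambda$ and
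$$\Phi(z)=\sum_a\psi_a(r_a)-d\cdot y-b\cdot\lambda,\qquad \operatorname{dist}(r,\tilde r)=\sum_a\Big|\int_{r_a}^{\tilde r_a}\omega_a\Big|.$$
The distance between two points means the distance between their vectors $r$. If $Ax=d$, then
$$\Phi(z)=I(x,r)+c\cdot x+(Bx-b)\cdot\lambda,\qquad I(x,r)=\sum_a[\psi_a(r_a)-x_ar_a].\tag{A.1}$$

*Magnitudes.* Every network below is regular, and every potential is used on a sublevel set of polynomial height. Formula (A.1) with $x=x^{\rm int}$ therefore bounds all $r_a$ polynomially. The private loops give the same bound for $\lambda$. Hence
$$0\le h|r|-\psi(r)\le\Lambda,\qquad\Big|\int_r^{\tilde r}\omega\Big|\le\min\{\beta\Lambda,\ 2\Lambda\,\omega(r)|\tilde r-r|\}.\tag{A.2}$$
For the last bound, distinguish whether $\omega(r)|\tilde r-r|\le\beta/2$.

Flows are computed up to inverse-polynomial errors. The recursion has constant depth, so we can choose the exponents from the outermost call inwards, making each error affect the caller's estimates by less than $1$. We call such errors *negligible*. A flow that is feasible up to a negligible error is close to an exactly feasible one: mix in a little of $x^{\rm int}$, then correct along a spanning tree and the private loops. This also permits rounding the data for (T4).

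A *certificate of level $j$* at $z$, with tolerance $\kappa\le1/2$ and exceptional set $R$, is a flow $x$ such that
$$Ax=d,\quad B_ix=b_i\ (i\le j),\quad |x|\le h,\quad |x_a-\psi_a'(r_a)|\le\kappa\omega_a(r_a)\ \ (a\notin R).$$
Its *gap* is $\Gamma_R(x,r)=\sum_{a\in R}(h_a|r_a|-x_ar_a)$. Every summand is nonnegative, and adding an arc to $R$ adds at most $2$.

For $R'\supseteq R$ and any polynomially bounded vector $\tilde r$,
$$0\le\Gamma_{R'}(x,\tilde r)\le I(x,\tilde r)-I(x,r)+\kappa\operatorname{dist}(r,\tilde r)+\Gamma_R(x,r)+2\Lambda|R'|.\tag{A.3}$$
The arcs of $R'$ are handled by (A.2). For any other arc, the function $t\mapsto\psi(t)-xt+\kappa|\int_r^t\omega|$ is smallest at $t=r$. Indeed, for $t>r$ its derivative is at least $\psi'(t)-\psi'(r)-\kappa(\omega(r)-\omega(t))\ge0$, and the case $t<r$ is symmetric. This proves (A.3).

**Step 3. The descent procedures.** We prove the following statement by induction on $j$.

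**Lemma 2.** *For $j=0,\dots,p$ there is a number $Q_j=m^{o(1)}$ with the following property. For any tolerance $\kappa=m^{-o(1)}$, $\kappa\le1/2$, and any regular network with $\min_a\beta_a=m^{-o(1)}$, there are a number $E_j=e_jm^{o(1)}$ and a procedure that changes only $y,\lambda_1,\dots,\lambda_j$. Given a set $S_0$ of arcs, the procedure ends at a point with a certificate of level $j$ and tolerance $\kappa$. It returns the values of this certificate on an exceptional set $R\supseteq S_0$, and*
$$|R|+\Gamma_R\le E_j+3|S_0|.$$
*If a call decreases $\Phi$ by $D$, then $D\ge-E_j$, the distance moved is at most $Q_j(D+2E_j)/\kappa$, and the cost is at most $(D+2E_j+|S_0|)m^{o(1)}$.*

It is essential that $Q_j$ does not depend on $\kappa$. The cost is defined in the next paragraphs.

*Storage.* A procedure for a network $\mathcal N$ keeps a forest (T2) for $\mathcal N$. At level $0$ it also keeps a structure (T1). At level $j\ge1$ it keeps two procedures of level $j-1$, one for $\mathcal N$ and one for an auxiliary network $\mathcal N'$. All of these persist between calls. A node potential is the sum of an explicit offset and the potentials in the $2^p$ structures (T1).

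For every arc we store $\bar r_a$ with $\bar\omega_a|r_a-\bar r_a|\le\epsilon$, where $\bar\omega_a=\omega_a(\bar r_a)$. The reporting threshold is a small constant multiple of $\epsilon$. Whenever an arc is reported or edited, we recompute $\bar r_a$ and reinsert the arc in all structures containing it. A frozen forest is updated when it is released.

The tolerances and parameters $\beta$ chosen below do not depend on $\epsilon$. We take $\epsilon=\kappa_{\min}\beta_{\min}/\Lambda^5$. Thus $\bar\omega_a$ is within a factor $2$ of $\omega_a$, and $|\psi_a'(r_a)-\psi_a'(\bar r_a)|=O(\kappa_{\min}\Lambda^{-5})\omega_a$. The forests use the weights $2\bar\omega_a$.

The *cost* counts ordinary operations and requests to the structures. It excludes the updates caused by reports and by changes of the forests. By (T1), (T2) and the constant depth of the recursion, the total time is $(m+\text{cost})m^{o(1)}$.

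*Extraction.* Put $\kappa_1=\kappa/\Lambda^2$. Suppose that a certificate $\bar x$ of level $j$ and tolerance $\kappa_1$ exists, with a known exceptional set $R$. Suppose also that $R$ contains the arcs of $B_1,\dots,B_j$ and that $\bar x$ is known on those arcs. Then, at cost $|R|m^{o(1)}$, we can compute on $R$ a certificate of tolerance $\kappa$ whose gap is larger by at most $1$.

To do so, temporarily remove $R$ from the graph of (T2). Give all other arcs the flows $\psi_a'(\bar r_a)$, and fix $\bar x$ on the arcs of $B_1,\dots,B_j$. Route the remaining demands through the rest of $R$, with capacities $h_a$, and through $T$, with capacities $2\kappa_1w_e$. Minimize the linear function $\Gamma_R$.

The flow $\bar x$ gives a feasible solution of this problem. Outside the subforest spanned by the ends of $R$, the flows are forced and enter only through subtree sums. So (T4) is applied to $O(\Lambda|R|)$ arcs. Replacing the forest flow as in (T2) gives tolerance $O(\Lambda\kappa_1)\le\kappa$. Only the existence of this replacement is used.

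*Level 0.* Use (T1) with $G=A\psi'(\bar r)-d$. While $\varphi/U\le-\kappa_1/(4\Lambda)$, toggle by $\epsilon/U$. Each toggle moves a distance at most $2\epsilon$ and decreases $\Phi$ by at least
$$\epsilon\kappa/(4\Lambda^3)-O(\epsilon\kappa/\Lambda^5)\ge\epsilon\kappa/(8\Lambda^3).$$
At termination, the max-flow min-cut theorem gives a flow with $Ax=d$ and $|x_a-\psi_a'(\bar r_a)|\le\kappa_1\bar\omega_a/4$. Apply extraction with $R=S_0$. This proves Lemma 2 for $j=0$, with $Q_0=16\Lambda^3$.

**Step 4. Changing the multipliers.** Let $j\ge1$. Absorb the multipliers of the groups above $j$ into $c$. From now on $\lambda$ means $\lambda_j$. For flows $x,x',\dots$, write $u=B_jx-b_j$, $u'=B_jx'-b_j$, and so on. Let $S$ be the set of arcs occurring in $B_1,\dots,B_j$. All calls of level $j-1$ use $S_0=S$.

Let $\beta_*$ be the smallest $\beta_a$ in $\mathcal N$, and put
$$Q=\max(\Lambda,Q_{j-1}),\quad\gamma=Q^{-3},\quad\alpha=\frac{\gamma\kappa_1}{Q^2},\quad\kappa_2=\frac{\gamma\alpha}{Q},\quad\kappa_3=\frac{\gamma\kappa_2}{Q^2},\quad\theta=\frac{\kappa_3\beta_*}{Q}.$$
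The lower procedure for $\mathcal N$ has tolerance $\kappa_3$, and the one for $\mathcal N'$ has tolerance $\kappa_2$. Let $E$ bound $E_{j-1}+3|S|$ for both, and put $\eta=QE/\gamma$. The constants in $O(\cdot)$ are absolute, and $Q$ is large compared with them.

Suppose that the current point $z^\circ$ has a certificate $x$ returned by the lower procedure for $\mathcal N$, with exceptional set $R$. A circle marks values at $z^\circ$. Let $\lambda^+$ satisfy $u\cdot(\lambda^+-\lambda^\circ)=-\eta$. A *probe* tries to move the multipliers to $\lambda^+$.

*The auxiliary network.* Remove $R$ from the graph of (T2) and freeze the forest $T$ for the duration of the probe. Form $\mathcal N'$ from $\mathcal N$ by two additions.

- Attach $T$. Its edge $e$ becomes an arc with $h=\alpha w_e$ and $\beta=\alpha\theta$. The argument $\Delta_e$ of this arc is the change of its potential difference since the start of the probe.
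- Subdivide each arc $a$ of $B_j$, so that its argument becomes $r_a-q_a$. The new arc, called a *spring*, has argument $q_a$, capacity $\rho$ and $\beta=1$. Add the linear term $x_aq_a$ to the potential. For all other arcs put $q_a=0$.

The forest need not be traversed at the start of a probe. Only its nonzero stored values are reset. The initial potential difference of any other edge, taken in the structures for $\mathcal N'$, is known up to the reporting threshold, which suffices for storing $\Delta_e$.

Mixing $x$ with a small multiple of $x^{\rm int}$ shows that $\mathcal N'$ is regular for the groups below $j$. Its potential is
$$\Theta=\Psi+\sum_{\rm springs}\psi(q_a)+\sum_{e\in T}\psi_e(\Delta_e),\qquad\Psi=I(x,r-q)+c\cdot x+u\cdot\lambda .$$

*The passes.* A pass with target $\lambda'$ sets $\lambda=\lambda'$, shifts $q$ so that $r-q$ is unchanged, and sets $\rho=1/(1+\|q\|_1)$. It then calls the lower procedure for $\mathcal N'$ repeatedly, doubling $\rho$ between calls. Once a call ends with $\sum h_a|q_a|\le1$, it sets $q=0$ and stops.

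The probe begins with a pass with $\lambda'=\lambda^+$. Immediately after each call, it tests the returned certificate $x'$ for
$$u'\cdot(\lambda'-\lambda^\circ)\ge2\gamma\eta.\tag{A.4}$$
If (A.4) holds, the probe is *blocked*. It records $x'$, abandons the pass, and makes a pass with $\lambda'=\lambda^\circ$. In that pass (A.4) cannot hold.

**Claim.** *A probe costs $\eta m^{o(1)}$. It ends at a point with $\Phi\le\Phi^\circ+O(\gamma\eta)$, at distance $O(\gamma\eta/\kappa_3)$ from $z^\circ$.*

To prove the claim, consider the point $z$ reached after some call. Call an edge of $T$ *idle* if $w_e|\Delta_e|\le\theta$ and it lies outside the subforest spanned by the ends of $R$. Let $P$ be the sum of the terms of $\Theta$ over the springs and the non-idle edges. We show by induction on the calls that $P\le2\eta$ whenever (A.4) fails.

By the induction hypothesis, each earlier doubling raised $\Theta$ by at most $6\eta$ and took place with $\rho\|q\|_1=O(\eta)$. So $\rho$ stays polynomially bounded, and there have been $O(\log m)\le Q$ calls. The start of a pass raises $\Theta$ by at most $\eta+1$.

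Let $\ell$ be the total distance moved by the calls so far. Inequality (A.3) for $x$ gives
$$\Theta\ge\Psi\ge\Phi^\circ-\eta-\kappa_3\ell-O(\gamma\eta).\tag{A.5}$$
The decreases of the calls therefore sum to at most $O(Q\eta)+\kappa_3\ell$. Lemma 2 at level $j-1$ gives $\kappa_2\ell\le O(Q^2\eta)+Q\kappa_3\ell$. Hence
$$\kappa_2\ell=O(Q^2\eta),\qquad\kappa_3\ell=O(\gamma\eta).\tag{A.6}$$

The first bound is too weak to compare $z$ with $z^\circ$ directly. We compare it with a point $z^\#$ instead. At $z^\#$ all multipliers are as at $z^\circ$, and $q=0$. The idle edges retain their displacements $\Delta_e$, and the other edges have displacement zero. Since $T$ is a forest, these displacements are realized by node potentials that agree with $y^\circ$ at all ends of $R$. Thus $r_a^\#=r_a^\circ$ for $a\in R$.

Let $V=\sum w_e|\Delta_e|$, summed over the non-idle edges. Then $\alpha V\le4P+O(Q|R|)$. By (T2),
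$$\sum_{a\notin R}\omega_a^\circ|r_a-r_a^\#|\le V,\qquad\omega_a^\circ|r_a^\#-r_a^\circ|\le Q\theta\le\kappa_3\beta_a\quad(a\notin R).$$
Together with (A.2), these bounds give, in $\mathcal N'$,
$$\kappa_2\operatorname{dist}(z,z^\#)=O(\kappa_2QV+Q|R|)=O(\gamma P+\gamma\eta).$$

The second bound also shows that $|\psi_a'-x_a|=O(\kappa_3)\omega_a$ between $r_a^\circ$ and $r_a^\#$, for $a\notin R$. By (A.1), (A.6) and the triangle inequality,
$$\Phi(z^\#)-\Phi^\circ\le O(\kappa_3)\operatorname{dist}(z^\circ,z^\#)=O(\gamma P+\gamma\eta).$$

Now apply (A.3) to $x'$ in $\mathcal N'$, from $z$ to $z^\#$. The terms of the idle edges are equal at the two points and cancel. We obtain
$$\Psi+P\le\Phi^\circ+u'\cdot(\lambda'-\lambda^\circ)+O(\gamma P+\gamma\eta).$$
If (A.4) fails, this inequality and (A.5) give $P\le2\eta$ and $\Psi\le\Phi^\circ+O(\gamma\eta)$. The induction is complete.

Setting $q=0$ at the end changes $\Psi$ by at most $2$ and moves a distance at most $Q|S|$. The cost bound follows from Lemma 2 at level $j-1$. The claim is proved.

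*The output of a blocked probe.* The forest part of the recorded flow $x'$ is bounded by $\alpha w$. By (T2), it can be replaced by a flow $\xi$ on $\mathcal N$ that vanishes on $R$ and satisfies $|\xi_a|\le\gamma\kappa_1\omega_a^\circ$. On $\mathcal N$ put
$$x''=(1-\gamma)(x'+\xi)+\gamma x .$$
This flow satisfies $Ax''=d$ and the side equations of the groups below $j$. It respects the capacities because $|x_a|\le h_a-\omega_a^\circ/2$ outside $R$. Its values on $S$ are known, and
$$u''\cdot(\lambda^+-\lambda^\circ)\ge2(1-\gamma)\gamma\eta-\gamma\eta\ge0.\tag{A.7}$$

Apply (A.3) to $x'$ from the point where it was recorded to $z^\circ$, and use (A.5) and (A.6). The gap is affine in the flow, and $|\xi_ar_a^\circ|\le1$. So for any set $R^*$ containing the arcs of $\mathcal N$ that are exceptional for $x$ or $x'$,
$$\Gamma_{R^*}(x'',r^\circ)\le u''\cdot(\lambda^+-\lambda^\circ)+O(Q^2\eta+Q|R^*|).\tag{A.8}$$

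**Step 5. Completion of the induction.** A *run* executes (T3) in the space of $\lambda$, with $K\le Qk_j$ queries. The radius of the cube is a sufficiently large polynomial, far exceeding the bound on $\lambda$ in the relevant sublevel set. A query $\mu$ is answered by repeating the following iteration.

1. Call the lower procedure for $\mathcal N$, obtaining $z^\circ$ and $x$. Put $\sigma=u\cdot(\lambda^\circ-\mu)$.
2. If $\sigma\le\eta$, answer with $x$.
3. Otherwise probe $\lambda^+=\lambda^\circ+(\eta/\sigma)(\mu-\lambda^\circ)$. If the probe is blocked, answer with $x''$.

An answer $x_t$ to the query $\mu_t$ supplies the half-space $u_t\cdot(\lambda-\mu_t)\le0$. If $u_t=0$, no further queries are needed.

*The number of iterations.* Let $D'$ be the decrease of $\Phi$ from one point $z^\circ$ to the next. By the claim, $D'\ge-O(\gamma\eta)$. Suppose that the probe was not blocked and $D'\le\eta/(8Q)$. Apply (A.3) to the new certificate, from the new point back to the old one:
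$$u^{\rm new}\cdot(\lambda^\circ-\lambda^+)\le D'+O(\gamma\eta)+Q\big(D'+O(\gamma\eta)\big)\le\eta/2 .$$
Hence $\sigma^{\rm new}\le\sigma/2$. This can happen only $O(\log m)$ times in succession for one query.

So among $J$ iterations, at least $J/Q-K$ decrease $\Phi$ by more than $\eta/(8Q)$. Since $\gamma=Q^{-3}$, the total decrease $D$ of the run satisfies
$$D+K\eta\ge J\eta/(16Q^2).\tag{A.9}$$
The same holds for every final segment of the run.

Put $E^*=K\eta+k_j^3$, so that $E^*=e_jm^{o(1)}$. The calls in item 1 have total decrease at most $D+O(J\gamma\eta)$. By the claim, Lemma 2 at level $j-1$, and (A.9), the run moves a distance $O(Q)(D+K\eta)/\kappa_3$. It costs at most $Y(D+2E^*)$ for a fixed $Y=m^{o(1)}$.

If a run costs more than $3YE^*$, then $D>E^*$, and we start another run from the current point. We stop after the first run that costs at most $3YE^*$. Since $\kappa/\kappa_3=Q^{O(1)}$, summing over the runs gives the bounds of Lemma 2 on decrease, distance and cost, with $Q_j=Q^{O(1)}$.

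*The certificate.* Consider the last run. Let $R^*$ consist of $S$, the arcs of $\mathcal N$ returned as exceptional during the run, and the arcs whose stored value moved at some time by more than $4\epsilon/\bar\omega_a$ from its initial value. Here $\bar\omega_a$ is the initial weight. An arc of the last kind has travelled a distance $\Omega(\epsilon)$, whereas a toggle moves a total distance at most $2\epsilon$. Therefore $|R^*|\le E^*m^{o(1)}$. The cost of the run also bounds its total distance by $E^*m^{o(1)}$.

Outside $R^*$, all arguments stay within $O(\epsilon/\bar\omega_a)$ of their initial values. Each answer $x_t$ is thus a certificate of level $j-1$, with tolerance $\kappa_1/2$ and exceptional set $R^*$. This holds both at its point $z_t^\circ$ and at the final point $z$.

By item 2, or by (A.7), (A.8) and $\eta/\sigma<1$,
$$\Gamma_{R^*}(x_t,r_t^\circ)\le u_t\cdot(\mu_t-\lambda_t^\circ)+E^*m^{o(1)} .$$
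Also $\Phi(z)\le\Phi(z_t^\circ)+K\eta$ by (A.9). Now (A.3) gives
$$\Gamma_{R^*}(x_t,r)\le u_t\cdot(\mu_t-\lambda)+E^*m^{o(1)}.\tag{A.10}$$

No point $\tilde\lambda$ of the cube has $u_t\cdot(\mu_t-\tilde\lambda)>1$ for all $t$, since a small ball would then survive all cuts. By the minimax theorem, there are convex weights $\pi_t$ with $\sum_t\pi_tu_t\cdot(\mu_t-\tilde\lambda)\le1$ throughout the cube. Weights achieving the bound $2$ are found from an LP of dimension $O(Qk_j)$ in time $k_j^3m^{o(1)}$ [13].

For $\bar x=\sum_t\pi_tx_t$, inequality (A.10) yields
$$0\le\Gamma_{R^*}(\bar x,r)\le\bar u\cdot(\tilde\lambda-\lambda)+E^*m^{o(1)}\quad\text{for all }\tilde\lambda\text{ in the cube}.$$
Taking $\tilde\lambda=\lambda$ bounds the gap. Taking a vertex of the cube shows that $\bar u$ is negligible. Thus, after a negligible correction, $\bar x$ is a certificate of level $j$ and tolerance $\kappa_1$, known on $S$. Extraction with the set $R^*\cup S_0$ completes the proof of Lemma 2.

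**Step 6. Scaling.** Multiply $h,d,b$ by a factor $t$. Start at $z=0$ with a sufficiently small inverse-polynomial $t$, and double $t$ from phase to phase. In each phase, initialize the structures and call the procedure of level $p$ with $\kappa=1/2$ and with $S_0$ equal to the set of all arcs.

Let $\mathrm{OPT}$ be the unscaled optimum, and put $F=\sum_a h_a|r_a|-d\cdot y-b\cdot\lambda$ in the scaled data. Weak duality and (A.2) give $t\,\mathrm{OPT}-\Lambda m\le\Phi\le F$. A phase returns a feasible flow with
$$t\,\mathrm{OPT}\le F\le c\cdot x+E_p+3m\le t\,\mathrm{OPT}+E_p+3m .$$
Doubling $t$ doubles $F$, so the next phase decreases its potential by $O(E_p+\Lambda m)$. Each phase therefore takes time $(m+e_p)m^{o(1)}$. After $O(\log m)$ phases, $x/t$ has the required accuracy. The theorem is proved.

### Proof of Lemma 1

Add $N(s)$ to $\mathcal G$. If there is no triple, two chains cover $\mathcal G$.

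Otherwise list the members by nonincreasing $\nu$. Let $c$ be the first member that forms a triple with two earlier ones, and put $k=\nu(c)$. Call the members before $c$ *large* and the others *small*. A small set cannot contain a large one.

The large sets contain no triple and include two disjoint sets. They therefore have exactly two minimal members $a,b$, and $a,b,c$ are pairwise disjoint. In particular, $k^3\le n$. Every small set is contained in $a$, is contained in $b$, or forms a triple with them. Let $\mathcal S$ be the family of the last kind. Its members are disjoint from $a\cup b$, and $c\in\mathcal S$.

Cover the large sets by two chains that start at $a$ and $b$ and both end at $N(s)$. Let $l_1$ be the last member of the first chain that is disjoint from $b$, and let $t_1$ be its successor. Define $l_2,t_2$ in the second chain symmetrically.

*Case 1: every member of $\mathcal S$ lies in $t_1$ or $t_2$.* Insert
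$$Z_i=l_i\cup\bigcup\{g\in\mathcal S:g\subseteq t_i\}$$
between $l_i$ and $t_i$. These two sets carry all small sets. Since $Z_1$ misses $b$ and $Z_2$ misses $a$, we have $\nu(Z_i)\le n/k$. One group with $k_1=O(k)$ and $\zeta_1=O(n/k)$ suffices.

*Case 2: some $g\in\mathcal S$ lies in neither.* Then $g$ is incomparable with each of $l_1,l_2,t_1,t_2$. So any two of these four sets that meet are comparable. It follows that $l_2\subset t_1$, that $l_1\subset t_2$, and that $t_1,t_2$ are comparable. Thus the chain members from $t_1$ and $t_2$ upwards all contain $l_1\cup l_2$, and they have a least element.

Remove least elements from this upper family for as long as one exists, and put them in the first chain. Let $t_0$ be the last one removed. If nothing remains, the second chain passes from $l_2$ directly to $N(s)$, and Case 1 applies.

Otherwise the remainder has two minimal members $t,t'$ and is covered by two chains starting at them. Since $t$ and $t'$ meet, every member of $\mathcal S$ lies in one of them. Put
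$$\mathcal A=\{g\in\mathcal S:g\not\subseteq t'\},\qquad\mathcal A'=\{g\in\mathcal S:g\not\subseteq t\}.$$
Choose the names so that, if $\mathcal A\cup\mathcal A'$ is nonempty, a member $g'$ with largest $\nu$ belongs to $\mathcal A'$. Continue the first chain from $t_0$ through $t$, and the second from $l_2$ through $t'$. If $\mathcal A$ is empty,  Case 1 applies again.

Otherwise let $g_0\in\mathcal A$ have largest $\nu$, and put $k'=\nu(g_0)$. Then $k'\le\nu(g')\le k$. Every $g\in\mathcal A$ forms a triple with $t_0$ and $g'$. So $Z_1=t_0\cup\bigcup\mathcal A$ misses $g'$, and it fits between $t_0$ and $t$. The second group consists of the members of $\mathcal S$ contained in a member of $\mathcal A$. They are carried by $Z_1$, with
$$k_2=O(k'),\qquad\zeta_2=O(n/k').$$

Every other member of $\mathcal S$ lies in $t'$ and forms a triple with $a$ and $g_0$. Let $Z_2$ be the union of these members and $l_2$. It fits between $l_2$ and $t'$, and it misses $a\cup g_0$. The first group consists of all remaining small sets, carried by $a$, $b$ or $Z_2$. Since $a,b,g_0$ are pairwise disjoint,
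$$k_1=O(k),\qquad\zeta_1=O(n/(kk')).$$

Finally, $k'k^3\le n$. Indeed, if $c$ is in the first group, then $a,b,c,g_0$ are pairwise disjoint. If it is in the second, then $k'=k=\nu(g')$, and $a,b,g',g_0$ are pairwise disjoint. Substitution in (3) gives $e_2=O(n)$; an empty group is simply omitted. The lemma is proved.

### Proof of Theorem 2

We prove a more general statement by induction on the number of indices. Let no index belong to exactly two members of a triple of $\mathcal G$. For a table with $n'\le n$ cells, consider
$$\min_{0\le x\le U}\ \sum_{g\in\mathcal G}\sum_{F\in E_g}\chi_{g,F}(x_g(F)).\tag{A.11}$$
Here $U=n^{O(1)}$. The functions $\chi_{g,F}$ are convex and $n^{O(1)}$-Lipschitz on $\mathbb R$, and can be evaluated to any inverse-polynomial accuracy. We claim that for each $\delta>0$, problem (A.11) can be solved to any such accuracy in time $n'n^{\delta+o(1)}$, with $\log^{O(1)}n$ evaluations of each function.

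*All triples are pairwise disjoint.* Start with any table in the box. If the current argument of $\chi$ is $\xi$, replace $\chi$ by its linear interpolant $\tilde\chi$ at $\xi$ and at the points $\xi\pm2^i\tau$. Here $\tau$ is a sufficiently small inverse polynomial, and $O(\log n)$ points cover the relevant interval. Then $\tilde\chi\ge\chi$, and up to a negligible error
$$\tilde\chi(\xi+\Delta/2)\le\tfrac12\chi(\xi)+\tfrac12\chi(\xi+\Delta).\tag{A.12}$$

For $|\Delta|<\tau$ this follows from the Lipschitz bound. Otherwise some interpolation point $\xi+\Delta'$ has $\Delta'$ between $\Delta/2$ and $\Delta$, and convexity gives
$$\tilde\chi(\xi+\Delta/2)-\chi(\xi)\le\frac{\Delta}{2\Delta'}\big(\chi(\xi+\Delta')-\chi(\xi)\big)\le\tfrac12\big(\chi(\xi+\Delta)-\chi(\xi)\big).$$
With approximate function values we use their lower convex envelope, which adds a negligible error.

Apply (A.12) to the midpoint of the current table and an optimal one. It shows that minimizing the interpolated objective halves the optimality gap, up to a negligible error. So $O(\log n)$ repetitions suffice.

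By Lemma 1, each interpolated problem has the form (2). A piecewise linear cost is represented by parallel arcs, or by loops for a margin defined by a side equation. Both $m$ and $e_p$ are at most $n'\log^{O(1)}n$. Pad the network to at least $n^\delta$ arcs, so that the data are polynomial in its size, and apply Theorem 1. Truncate the resulting cells to $[0,U]$. By the Lipschitz bounds, the small constraint violations affect the objective negligibly.

*Some triple has a nonempty common intersection $K$.* Every $g\in\mathcal G$ is comparable with $K$. Indeed, if $g$ is incomparable with two members of the triple, it contains their intersection $K$. Otherwise it is comparable with two members, and so either contains one of them or lies in both.

The terms with $g\subseteq K$ form an outer objective on the table $x_K$. The other terms split into independent inner objectives $H_F$, one for each slice $F\in E_K$. Choose $L=n^{O(1)}$ larger than the $\ell_1$-Lipschitz constant of the outer objective, and put
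$$\chi_F^*(\xi)=\min_{0\le x\le U}\Big(H_F(x)+L\Big|\xi-\sum x\Big|\Big),$$
where $x$ ranges over the slice. This function is convex and $L$-Lipschitz.

Add the functions $\chi_F^*$ to the outer objective as costs of its cells. The resulting problem on $E_K$ has the same optimum as (A.11). Moreover, inner minimizers for any outer table assemble into a table with no larger objective value, by the choice of $L$.

The outer problem and the evaluations of $\chi_F^*$ are problems (A.11) with fewer indices, and they inherit the condition on triples. Each of the $\nu(K)$ inner problems has $n'/\nu(K)$ cells and is solved $\log^{O(1)}n$ times. This proves the claim.

For problem (1), let $U$ bound the data. Since $M$ is nonempty, $U$ also bounds every feasible cell. Replace each constraint by a penalty equal to a large polynomial times its violation. The penalized optimum does not exceed the original one, and $|c\cdot x|\le nU^2$ on the box. An accurate minimizer is therefore an $n^{-C}$-solution of (1). The theorem is proved.

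### Proof of Theorem 3

First put the sparse LP in a standard form, as in [10–12]. The equations $\xi+\xi'=0$ and $\xi+\xi'+\xi''=0$ implement negation, copying, addition and doubling. Using binary expansions, partial sums and chains of copies, we obtain a problem of size $Z'=O(Z\log Z)$. Its matrix has entries $0$ and $1$, with at most three ones in each row and column. Every variable is restricted to a subinterval of $[-U,U]$, where $U=Z^{O(1)}$. Errors grow only polynomially on returning to the original problem.

Since $M$ is not weakly nested, $\overline M$ has a triple $g_1,g_2,g_3$ and an index $i\in(g_1\cap g_2)\setminus g_3$. There are two possibilities.

(a) There is an index $l\in g_3\setminus(g_1\cup g_2)$. Choose any $j\in g_1\setminus g_2$ and $k\in g_2\setminus g_1$.

(b) There is no such index. Choose $j\in g_3\setminus g_2$ and $k\in g_3\setminus g_1$. Then $j\in g_1$ and $k\in g_2$.

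For $s=3$ only (b) can occur. Give all other indices range $2$, and use only their first value. Call the values of $i,j,k$ planes, rows and columns. The margins $g_1$ and $g_2$ control the row and column sums within each plane.

Assign a plane to each variable and each equation, never the same plane to a variable and an equation. Give each nonzero entry $o$ a row $j_o$ and a column $k_o$, so that entries sharing a plane have different rows and different columns. The entry has two *ports*: the cells $(j_o,k_o)$ in the planes of its variable and its equation.

In case (a), use a separate plane for every variable and equation. Greedy coloring needs $O(1)$ rows and columns. Give the two ports of $o$ the value $l=o$, and give all other used cells one further value of $l$. The table has $O(Z'^2)$ cells.

In case (b), use $O(\sqrt{Z'})$ planes, each with $O(\sqrt{Z'})$ variables or equations. Choose the $j_o$ greedily. Then choose the $k_o$ greedily, also requiring different columns for entries with the same row. Entries with the same row use disjoint pairs of planes, so $O(\sqrt{Z'})$ rows and columns suffice. The table has $O(Z'^{3/2})$ cells.

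In both cases, some margin of type $g_3$ contains the two ports of $o$ and no other port. Each auxiliary cell introduced below uses a row or column from a separate range of the same order, so it does not enter these margins.

A used cell holds $U$ plus a signed value. We can thus bound the sums of signed values in margins. Impose the following conditions.

1. The two ports of every entry have sum zero.
2. For consecutive entries $o,o'$ of a variable, take a fresh row $j^*$ and a fresh column $k^*$ in its plane. Use the cells $(j_o,k^*)$, $(j^*,k^*)$ and $(j^*,k_{o'})$. Require zero sums in the rows $j_o,j^*$ and the columns $k^*,k_{o'}$. All ports in this group then hold the same value $\xi$. Put the cost of the variable on its first port, and put its bounds on the column of that port.
3. For an equation, take a fresh column $k^*$ in its plane and use the cells $(j_o,k^*)$ for its entries. Require zero sums in the rows $j_o$. Require the sum in column $k^*$ to equal the right-hand side.

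Make all other constraints of $W(M)$ vacuous by polynomially large bounds, and give the unused cells a sufficiently large polynomial cost.

Feasible solutions of the LP give feasible tables with the same objective value up to a known constant. Conversely, a sufficiently accurate solution of the table problem has negligible mass on the unused cells. Conditions 1–3 then yield a $Z^{-C}$-solution of the LP. The construction takes time linear in the table size, so the two size bounds give the stated running times. The theorem is proved.
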